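# Simultaneous teaching and following in repeated games: an integer hierarchy of convergence rates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How fast can an agent learn if it must also be able to teach? We consider a known finite two-player game, repeated infinitely often. The agent must have low external regret against every opponent. It must also earn a target payoff against every *follower*, an opponent whose total loss from not best responding to the agent's current mixed action stays below a known bound $Mt^\beta$, where $1/2\le\beta<1$. We show that every game and target has a *depth* $k\in\{1,2,3,\dots,\infty\}$ such that both demands can be met with cumulative error $O(t^{\beta+(1-\beta)/k})$. For finite $k$ this order is optimal, and every depth occurs. The same classification holds for swap regret, provided that every action of the opponent that is ever a best response is sometimes the unique one. The rates are attained by an algorithm that teaches first and changes to following at most once.

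**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Distributed Artificial Intelligence—*Multiagent systems*

**General Terms:** Algorithms, Theory

**Keywords:** Game Theory, Teaching, Regret, Rate of Convergence

## 1. INTRODUCTION

An agent in a repeated game can make its opponent adapt to it, or it can adapt to its opponent. Knobbout and Vreeswijk [15] study these behaviours, teaching and following, in sequence. Their algorithm insists on one action for as long as a learner with a given polynomial rate of convergence could need. If the opponent has not come round by then, it changes to a learning rule. In the limit an unsuccessful teaching phase is free, but it does take time. This leads to our question: *if an agent must be able to teach all opponents who learn at a given rate, at what rate can it still learn itself?*

We take following to mean low regret against all opponents. We take teaching to mean earning a target payoff against all opponents who best respond to our current mixed action up to a total loss of $Mt^\beta$. The game, $M$ and $\beta\in[1/2,1)$ are known.

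One might expect three answers: teaching is incompatible with following, it is no slower than the opponent's learning, or it has the square-root cost familiar from commitment problems. In fact there are infinitely many, indexed by an integer. For external regret in any finite game, the error $O(t^\alpha)$ is attainable with

$$\alpha=\beta+\frac{1-\beta}{k},\qquad k\in\{1,2,3,\dots,\infty\},\tag{1}$$

where $k$ depends only on the game and the target. If $k$ is finite, error $o(t^\alpha)$ is impossible. For $\beta=1/2$ the exponents are $1,\frac34,\frac23,\frac58,\dots$, with limit $\frac12$. We prove the same for swap regret under a standard regularity condition on the opponent's payoffs.

The threshold can be abrupt. For every finite $k\ge2$ we give a game with $k+1$ actions per player in which regret $O(t^\alpha)$ suffices to obtain, in the limit, the highest payoff of the game against every follower. An agent with regret $o(t^\alpha)$ is held to the lowest payoff by some follower.

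## 2. PREVIOUS WORK

The teaching strategies Bully and Godfather are due to Littman and Stone [17], and targeted optimality to Powers and Shoham [18]. The criterion of [15] applies targeted optimality twice in succession, asks only for some polynomial rate, and leaves simultaneous and periodic variants open. DiGiovanni and Tewari [10] combine leading and following to obtain sublinear regret against several classes of opponents. Brown, Schneider and Vodrahalli [7] and Arunachaleswaran, Collina and Schneider [2] study which long-run payoffs are compatible with regret constraints. Our subject is the rate at which such payoffs can be forced.

The closest rate results concern teaching alone. Deng, Schneider and Sivan [9] show that, under a regularity condition, the Stackelberg value can be approached against no-regret learners. Against regret $R(T)$, Lin and Chen [16] and Zhang, Ma and Mazumdar [20] bound the total shortfall by $O(\sqrt{TR(T)})$ and give worst-case lower bounds. This is the case $k=2$ of (1). Gan et al. [12] obtain a linear loss when each individual response must be nearly optimal. We classify the rate game by game, find all the intermediate exponents, and allow the teacher to be bound by a regret guarantee of its own. The result is comparable to the classification of finite partial monitoring games [3], which has four classes.

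Several of our tools are borrowed. The teaching strategy is Blackwell approachability [5] driven by a regret minimizer, as in [1]. Our use of a multiplier to balance two kinds of loss resembles the decision-estimation coefficient [11]. Linear inequalities with a large parameter were studied by Jeroslow [14], and Puiseux series were applied to games by Bewley and Kohlberg [4]. To our knowledge, the classification, the games that realize it, and the rounding argument of Proposition 3 are new.

## 3. BASIC CONCEPTS

We are the row player in a game with finite action sets $A$ and $B$. Our payoff is $u$ and the opponent's is $v$. Both are known and take values in $[0,1]$. In round $t$ our strategy selects a mixed action $x_t\in\Delta(A)$ as a function of the past actions, and the opponent simultaneously plays $b_t$. The opponent's strategy may depend on ours, but not on the action we draw in the current round.

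The opponent's loss in one round and in total are

$$g(x,b)=\max_{b'}v(x,b')-v(x,b),\qquad L(t)=\sum_{s\le t}g(x_s,b_s).$$

The *cell* of $b$ is the polytope $X_b=\{x:g(x,b)=0\}$. The cells cover $\Delta(A)$, and on each of them all functions $g(\cdot,b')$ are linear.

We call the game *regular* if every $b$ with a non-empty cell is the unique best response to some mixed action $x^b$. This condition is also used in [7, 20]. In a regular game we fix $\gamma>0$ such that $g(x^b,b')\ge\gamma$ for all such $b$ and all $b'\ne b$.

*Definition 1.* Fix $M>0$ and $\beta\in[1/2,1)$. The opponent *follows up to round $t$* if $L(s)\le Ms^\beta$ for all $s\le t$. It is a *follower* of our strategy if it follows forever on every play.

The opponent's external regret, $\max_b\sum_{s\le t}(v(x_s,b)-v(x_s,b_s))$, is at most $L(t)$. The two are equal as long as we stay in one cell, as Bully does.

In general, $L(t)$ is the regret with respect to one expert, who recommends a best response to $x_s$. This recommendation is a function of the public history. An opponent that runs exponential weights on any finite set of experts containing it therefore follows forever with probability at least $1-\delta$, if $\beta>1/2$ and $M$ is large enough.

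### 3.1 A criterion for simultaneous teaching and following

Fix a target $w\in[0,1]$. Our shortfall, and our regret with respect to a map $\pi:A\to A$, are

$$r_*(x,b)=w-u(x,b),\qquad r_\pi(x,b)=\sum_a x_a\big(u(\pi(a),b)-u(a,b)\big).$$

Let $F$ be the set of constant maps (*external regret*), the set of all maps (*swap regret*), or empty (*teaching alone*). Put $I=F\cup\{*\}$, $r=(r_i)_{i\in I}$ and $S_i(t)=\sum_{s\le t}r_i(x_s,b_s)$.

*Definition 2.* A strategy *teaches and follows with error $\rho$* if, on every play and for every $t$:

1. $S_\pi(t)\le\rho(t)$ for all $\pi\in F$;
2. $S_*(t)\le\rho(t)$ if the opponent has followed up to round $t$.

Throughout, we measure payoffs using the mixed actions $x_s$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta$ the realized sums differ from these by $O(\sqrt{t\log(2t/\delta)})$ for all $t$. An error $O(t^\alpha)$ with $\alpha<1$ thus gives accuracy $\epsilon$ after a number of rounds polynomial in $1/\epsilon$ and $1/\delta$, as targeted optimality asks.

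The best error is governed by a one-round problem. The opponent weighs our demands, and pays a price $\lambda$ for each unit of its own loss.

*Definition 3.* For $\lambda\ge1$ let

$$\Phi(\lambda)=\max_{p\in\Delta(I)}\ \min_{x\in\Delta(A)}\ \max_{b\in B}\ \big[\,p\cdot r(x,b)-\lambda g(x,b)\,\big].$$

The *depth* is $\infty$ if $\Phi(\lambda)\le0$ for some $\lambda$. It is the real number $k$ if $\Phi$ is positive and $\Phi(\lambda)=\Theta(\lambda^{1-k})$ as $\lambda\to\infty$.

The function $\Phi$ is non-increasing and at most 1, and it does not involve $M$ or $\beta$. Given the depth, define $\alpha$ by (1). For finite $k$ we will often use the identity $(k-1)(\alpha-\beta)=1-\alpha$.

**PROPOSITION 1.** *Suppose that the depth is finite and $\rho(t)=o(t^\alpha)$. Every strategy has a follower against whom, on every play, $S_i(t)>\rho(t)$ for some $i\in I$ and some $t$.*

PROOF. Put $\rho(0)=0$. Take $T$ large and $\lambda=T^{\alpha-\beta}$. Then

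$$\rho(t-1)+1\le\lambda Mt^\beta\qquad(1\le t\le T).$$

Indeed, beyond some fixed round the left side is at most $Mt^\alpha\le\lambda Mt^\beta$, and the earlier rounds are covered because $\lambda\to\infty$.

Let $p$ attain the maximum in $\Phi(\lambda)$. In round $t\le T$ the opponent selects $b$ with

$$p\cdot r(x_t,b)\ge\Phi(\lambda)+\lambda g(x_t,b).$$

It plays $b$ unless this would make $L(t)>Mt^\beta$. In that case, and after round $T$, it plays a best response to $x_t$. This opponent is a follower.

Consider a play with $S_i(t)\le\rho(t)$ for all $i$ and all $t\le T$. If the exception has not arisen before round $t$, then

$$\lambda\big(L(t-1)+g(x_t,b)\big)\le p\cdot S(t-1)+p\cdot r(x_t,b)\le\rho(t-1)+1\le\lambda Mt^\beta.$$

So it does not arise in round $t$ either. Hence $\rho(T)\ge p\cdot S(T)\ge T\Phi(\lambda)=\Omega(T^\alpha)$, which is false for large $T$. □

### 3.2 The depth is an integer

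It remains to show that the depth exists and to find its possible values. For external regret the reason is a hidden linearity.

**PROPOSITION 2.** *For external regret and for teaching alone, the depth of every game and target is a positive integer or $\infty$.*

PROOF. In these cases $r_i(x,b)=\bar u_i(b)-u(x,b)$ for constants $\bar u_i(b)$. The statement $\varphi\le\Phi(\lambda)$ therefore says that there is a $p\in\Delta(I)$ such that, for every $x\in\Delta(A)$, some $b$ satisfies

$$\sum_ip_i\bar u_i(b)-u(x,b)-\lambda\big(v(x,b')-v(x,b)\big)\ge\varphi\quad\text{for all }b'.$$

These inequalities are jointly linear in $(p,x,\varphi)$, with coefficients that are rational functions of $\lambda$.

Eliminate the coordinates of $x$ and then those of $p$ by the Fourier–Motzkin method. For an existential variable, pass to disjunctive normal form and, in each conjunction, compare every lower bound on the variable with every upper bound. Treat a universal variable by negation. This takes finitely many arithmetic operations and sign tests on the coefficients. A rational function eventually has constant sign, so the same steps are valid for all large $\lambda$.

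The result is a fixed Boolean combination of comparisons between $\varphi$ and finitely many rational functions of $\lambda$, whose ordering is also eventually fixed. It describes the interval $(-\infty,\Phi(\lambda)]$, so $\Phi$ eventually equals one of these functions. A positive, bounded rational function is $\Theta(\lambda^{1-k})$ for an integer $k\ge1$. □

For swap regret, $p\cdot r(x,b)$ contains products of $p$ and $x$, and this argument fails. We show instead that if the depth were fractional, the opponent could improve on its optimal weights by moving their exponents towards integers.

We use three standard facts [6, 19]:

- Sets defined by first-order formulas in polynomial inequalities are semialgebraic.
- A semialgebraic family of non-empty sets has a semialgebraic selection.
- For small $\epsilon>0$, a semialgebraic function of $\epsilon$ is either zero or a convergent Puiseux series $c\epsilon^e+\cdots$ with $c\neq0$ and $e$ rational.

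We call $e$ the *order* of the function, and give the zero function order $\infty$.

**PROPOSITION 3.** *Let the game be regular, and let $(r_i)_{i\in I}$ be any non-empty finite family of functions with values in $[-1,1]$ that are linear in $x$. Then the depth is a positive integer or $\infty$. In particular, this holds for swap regret.*

PROOF. Assume that $\Phi$ is positive. It is bounded and semialgebraic, so the depth is a rational number $k\ge1$. Suppose that $k$ is not an integer. All statements below are for sufficiently small $\epsilon>0$.

Let $p(\epsilon)$ be a semialgebraic maximizer in $\Phi(1/\epsilon)$ and put $q=\epsilon p$. Extend $r$, $v$ and $g$ homogeneously to non-negative vectors $y$, and write $|y|=\sum_ay_a$. There is a constant $c>0$ such that every non-zero $y\ge0$ admits a $b$ with

$$q\cdot r(y,b)\ge c\,\epsilon^k|y|+g(y,b).\tag{2}$$

We will construct a vector that admits no such $b$.

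*Step 1: changing the exponents.* Let

$$\psi(e)=e+\tfrac12\operatorname{dist}(e,\mathbb Z),\qquad f=\psi^{-1}.$$

The function $\psi$ is a strictly increasing, subadditive bijection of $\mathbb R$ that maps $\mathbb Q$ onto $\mathbb Q$. We have $f(1)=1$ and $f(k)<k$. Fix a rational $\eta\in(0,1/3)$ with $(1-\eta)k>f(k)$.

Write $q=\sum_{e\ge1}q_e\epsilon^e$. Consider the following finitely many linear functions of $q$: its coordinates, their sum, and the numbers $q\cdot r(z,b)$ with $z$ a vertex of a cell. Truncate the series after the largest finite order among them, and use the truncated series to define

$$q'=\epsilon^{-\eta}\sum_eq_e\,\epsilon^{f(e)}.$$

When $q$ is replaced by $q'$, each of these functions keeps its sign, and an order $e$ becomes $f(e)-\eta$. The coordinates of $q'$ are non-negative and sum to exactly $\epsilon^{1-\eta}$. The definition of $\Phi(\epsilon^{\eta-1})$ thus provides a semialgebraic $x(\epsilon)\in\Delta(A)$ such that, for every $b$,

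$$q'\cdot r(x,b)\le g(x,b)+\epsilon^{1-\eta}\Phi(\epsilon^{\eta-1})<g(x,b)+\epsilon^{f(k)}.\tag{3}$$

*Step 2: comparing orders.* For small $\epsilon$ the point $x(\epsilon)$ stays in one cell. Write it as a convex combination of the vertices $z_j$ of that cell with semialgebraic weights, discarding vertices of weight zero. Let $a_j$ be the order of the weight of $z_j$, so that $\min_ja_j=0$. Let $E_{jb}=q\cdot r(z_j,b)$, of order $e_{jb}\ge1$. With $\min\emptyset=\infty$, put

$$P_b=\min_{j:E_{jb}>0}\big(a_j+f(e_{jb})\big),\quad N_b=\min_{j:E_{jb}<0}\big(a_j+f(e_{jb})\big),\quad G_b=\min_{j:g(z_j,b)>0}a_j.$$

Expand (3) over the vertices, move the negative terms to the right and compare orders. This gives

$$P_b\ge\min\big(f(k)+\eta,\ G_b+\eta,\ N_b\big).\tag{4}$$

Call $b$ *safe* if $P_b\ge\min(f(k),G_b)+\eta$. By (4), an unsafe $b$ has $N_b\le P_b<\infty$.

*Step 3: new weights.* For a rational $s$ to be chosen, let $h_j=\epsilon^{-\psi(s-a_j)}$ and $y=\sum_jh_jz_j$. Then

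$$q\cdot r(y,b)=\sum_jh_jE_{jb},\qquad g(y,b)=\sum_jh_jg(z_j,b).$$

A non-zero term $h_jE_{jb}$ has order $e_{jb}-\psi(s-a_j)$, and it has two properties.

(i) Its order has the same sign as $a_j+f(e_{jb})-s$, because $\psi$ is strictly increasing.

(ii) If $a_j+f(e_{jb})>G_b$, the term is $o(g(y,b))$. To see this, take $l$ with $a_l=G_b$ and $g(z_l,b)>0$. Then

$$\psi(s-a_j)<\psi\big(s-a_l+f(e_{jb})\big)\le\psi(s-a_l)+e_{jb},$$

so the term is $o(h_l)$.

*Step 4: the case where all actions are safe.* Take $s=f(k)$. By (i) and (ii), each positive term of $q\cdot r(y,b)$ is $o(1)$ or $o(g(y,b))$. Since some $a_j$ is zero, $|y|\ge\epsilon^{-k}$. The right side of (2) is thus at least $c+g(y,b)$, and (2) fails for every $b$.

*Step 5: the case where some action is unsafe.* Choose an unsafe action $d$ with $N_d$ minimal, and take $s=N_d$. Then

$$s\le P_d<\min(f(k),G_d)+\eta.\tag{5}$$

The cell of $d$ is non-empty, since otherwise $G_d=0$, and $P_d\ge1$ would make $d$ safe. By regularity, $x^d$ exists.

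Every $b$ satisfies $P_b\ge\min(s,G_b+\eta)$. For safe $b$ this follows from $s<f(k)+\eta$, and for unsafe $b$ from $P_b\ge N_b\ge s$. By (i) and (ii),

$$q\cdot r(y,b)\le O(1)+o(g(y,b))\quad\text{for every }b.\tag{6}$$

By (5), $s-a_j<\eta$ whenever $g(z_j,d)>0$. As $\psi(\eta)=3\eta/2<1/2$, we also have

$$g(y,d)=o(\epsilon^{-1/2}).\tag{7}$$

By (i), all positive terms of $q\cdot r(y,d)$ are $O(1)$, and a term attaining $N_d$ tends to a negative constant. Multiply the corresponding weight $h_j$ by a constant so large that $q\cdot r(y,d)\le-1$. The estimates (6) and (7) remain true.

Finally, put $y'=y+\epsilon^{-1/2}x^d$. Since $q=O(\epsilon)$, this changes each $q\cdot r(\cdot,b)$ by only $O(\epsilon^{1/2})$. So $q\cdot r(y',d)<0$, and (2) fails for $y'$ and $d$. For $b\ne d$, (7) gives

$$g(y',b)\ge v(y',d)-v(y',b)\ge g(y,b)-g(y,d)+\gamma\epsilon^{-1/2}\ge g(y,b)+\tfrac\gamma2\epsilon^{-1/2}.$$

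By (6) this exceeds $q\cdot r(y',b)$. Hence (2) fails for $y'$ and every $b$, a contradiction. □

At this level of generality, regularity cannot be dropped. Let $A=B=\{1,2,3,4\}$, and let $v=1$ except for $v(4,4)=0$. As in the non-teaching game of [15], the opponent is indifferent between several actions whatever we do. Take $r(x,j)=(x_{j+1},-x_j)$ for $j\le3$, and $r(x,4)=(0,1)$. For $p=(1-s,s)$, the four expressions in Definition 3 are

$$(1-s)x_{j+1}-sx_j\quad(j=1,2,3),\qquad s-\lambda x_4.$$

If $s\ge2\lambda^{-1/2}$, taking $x_j$ proportional to $s^{j-1}$ makes all four non-positive. Otherwise, $x_4=s/\lambda$ and $x_1=1-x_4$ make them at most $2\lambda^{-3/2}$.

Conversely, take $s=\lambda^{-1/2}/4$ and $\varphi=s/(16\lambda)$. If the first three expressions are at most $\varphi$, then $x_{j+1}\le2sx_j+2\varphi$. Hence $x_4\le8s^3+4\varphi=3s/(4\lambda)$, and the fourth expression exceeds $\varphi$. So $\Phi(\lambda)=\Theta(\lambda^{-3/2})$, and the depth is $5/2$.

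## 4. IMPLEMENTATION

We describe the teaching and the following part separately and then join them. Both use exponential weights with a decreasing learning rate [8, Theorem 2.3]. Given the earlier gain vectors in $[-1,1]^J$, this rule selects $p_t\in\Delta(J)$ so that every sequence of gain vectors $\xi_1,\xi_2,\dots$ satisfies

$$\max_{j\in J}\sum_{s\le t}\xi_{s,j}\le\sum_{s\le t}p_s\cdot\xi_s+O(\sqrt t).\tag{8}$$

The constant depends only on $|J|$.

### 4.1 Teaching strategy

Let $\lambda_t=\lambda_0t^{\alpha-\beta}$ with $\lambda_0\ge1$. If the depth is infinite, choose $\lambda_0$ with $\Phi(\lambda_0)\le0$. Run exponential weights on $I$ with gains $r(x_t,b_t)$, and play an $x_t$ that minimizes

$$\max_b\,[\,p_t\cdot r(x,b)-\lambda_tg(x,b)\,].$$

This requires one linear program per cell. The minimum is at most $\Phi(\lambda_t)$, so (8) gives

$$S_i(t)\le\sum_{s\le t}\Phi(\lambda_s)+\lambda_tL(t)+O(\sqrt t)\qquad(i\in I).\tag{9}$$

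### 4.2 Following strategy

For following we use the standard fixed-point construction [13]. Start exponential weights afresh on $F$, with gains $r_\pi(x_t,b_t)$. Let $x_t$ be a stationary distribution of the Markov chain on $A$ that draws $\pi$ from $p_t$ and moves from $a$ to $\pi(a)$.

Stationarity gives $\sum_\pi p_{t,\pi}r_\pi(x_t,b)=0$ for every $b$. By (8), $n$ rounds of following add at most $O(\sqrt n)$ to each $S_\pi$. If $F$ is empty, any behaviour will do.

### 4.3 Algorithm

**Algorithm 1** Simultaneous teaching-following strategy

```
Require: the game, w, F, M, β, the depth k
1: t ← 0, L ← 0
2: while L ≤ M·t^β do
3:     t ← t + 1
4:     play x_t from the teaching strategy and observe b_t
5:     L ← L + g(x_t, b_t)
6: end while
7: play the following strategy forever
```

We can now state the main result.

**PROPOSITION 4.** *Consider external regret or teaching alone in any game, or swap regret in a regular game. For every target the depth $k$ is a positive integer or $\infty$. Algorithm 1 teaches and follows with error $O(t^\alpha)$, where $\alpha=\beta+(1-\beta)/k$. If $k$ is finite, no strategy does so with error $o(t^\alpha)$.*

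PROOF. The first claim is Propositions 2 and 3, and the last is Proposition 1.

In every teaching round, including the final one, $L(t)\le Mt^\beta+1$. The sum in (9) is non-positive if $k=\infty$, and is $O(\sum_{s\le t}s^{\alpha-1})=O(t^\alpha)$ otherwise. Hence $S_i(t)\le O(t^\alpha)$ for all $i\in I$ throughout the teaching phase.

This phase includes every round up to which the opponent has followed. Afterwards only the regrets matter, and they grow by at most $O(\sqrt t)$. □

For teaching alone, the classification applies to ordinary no-regret learners.

**PROPOSITION 5.** *For teaching alone, in any game, Proposition 4 remains true if $L$ is replaced in Definition 1 by the opponent's external regret, for a suitable choice of $\lambda_0$ and of the minimizers $x_t$.*

PROOF. There is no choice of $p$. So $\Phi$ is the minimum of finitely many functions, each obtained by restricting $x$ to one non-empty cell. By the proof of Proposition 2, each of them is eventually rational. One cell therefore attains the minimum for all $\lambda\ge\lambda_0$, if $\lambda_0$ is large.

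Choose every $x_t$ of the teaching phase in that cell. Then $L$ equals the opponent's external regret during this phase, which gives the upper bound. The lower bound carries over because external regret never exceeds $L$. □

The next proposition tells us what can be taught at any sublinear error. Let $D$ be the polytope of distributions on $A\times B$ that are mixtures of pairs $(x,b)$ with $x\in X_b$. These are the distributions at which the opponent has no swap regret [2, 7]. Write $r_i(\mu)$ for the expectation of $r_i$ under $\mu$.

**PROPOSITION 6.** *In a regular game, $k\ge2$ if and only if some $\mu\in D$ has $r_i(\mu)\le0$ for all $i\in I$. If these inequalities can all be strict, then $k=\infty$.*

PROOF. Suppose that $\max_ir_i(\mu)=-c\le0$. For every $p$, some component $(x,b)$ of $\mu$ has $p\cdot r(x,b)\le-c$. For large $\lambda$ put $\theta=1/(\gamma\lambda)$ and use the familiar perturbation $x'=(1-\theta)x+\theta x^b$ [12]. Every $b'\ne b$ has $\lambda g(x',b')\ge1$. Hence

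$$\Phi(\lambda)\le\max\big(0,\ \theta-(1-\theta)c\big).$$

This gives $k\ge2$, and $k=\infty$ if $c>0$.

If there is no such $\mu$, the minimax theorem provides $p$ and $c>0$ with $p\cdot r(\mu)\ge c$ on $D$. Taking $b$ to be a best response to $x$ shows that $\Phi\ge c$, so $k=1$. □

### 4.4 Games of every depth

The two example games for the algorithm of [15] lie at the ends of the scale, for both kinds of regret. We quote their payoffs before rescaling, with target 3.

1. In the battle of the sexes, the target is the payoff of a strict equilibrium. Playing our part of it shows that $\Phi(\lambda)\le0$ for large $\lambda$, so $k=\infty$.
2. In their Stackelberg game, Bottom is strictly dominant, and the only $\mu\in D$ without regret pays 2. So $k=1$.

For an integer $k\ge2$, the *ladder game* has $A=B=\{0,\dots,k\}$. We receive 1 if our number is smaller than the opponent's, and 0 otherwise. For $i\ge1$, the opponent receives $v(i,j)=1$ if $i\le j$, and 0 otherwise. Finally, $v(0,j)=1-j/k$.

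**Figure 1: The ladder game for $k=3$**

| | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| 0 | **0**, 1 | **1**, 2/3 | **1**, 1/3 | **1**, 0 |
| 1 | **0**, 0 | **0**, 1 | **1**, 1 | **1**, 1 |
| 2 | **0**, 0 | **0**, 0 | **0**, 1 | **1**, 1 |
| 3 | **0**, 0 | **0**, 0 | **0**, 0 | **0**, 1 |

The game is regular. Column 0 is the unique best response to row 0. Column $j\ge1$ is the unique best response to the mixture with weight $1/3$ on row 0 and $2/3$ on row $j$.

**PROPOSITION 7.** *In the ladder game with $k\ge2$, let $\alpha=\beta+(1-\beta)/k$.*

1. *Some strategy has swap regret $O(t^\alpha)$ on every play, and earns at least $t-O(t^\alpha)$ whenever the opponent's external regret has been at most $Ms^\beta$ in all rounds $s\le t$.*
2. *Every strategy whose external regret is bounded on all plays by a function $\rho(t)=o(t^\alpha)$ earns only $o(t)$ against some follower.*

*Consequently the depth is $k$ for every $w\in(0,1]$, for both external and swap regret.*

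PROOF. For a mixed action $x$ write $Y_j=x_j+\dots+x_k$. Then $u(x,0)=0$, and $u(x,j)=1-Y_j$ for $j\ge1$.

For the first claim, in round $t$ put $\lambda=t^{\alpha-\beta}$ and play the $x$ with $Y_j=\lambda^{1-j}$ for $1\le j\le k$. Row 0 has weight zero, so column $k$ is always a best response and $L$ equals the opponent's external regret. For $j<k$ we have $g(x,j)=Y_{j+1}=\lambda^{-j}$. Hence every column satisfies

$$1-u(x,j)\le\lambda g(x,j)+\lambda^{1-k}.$$

The sum of the left sides over $t$ rounds is at most $t^{\alpha-\beta}L(t)+O(t^\alpha)$. This sum also bounds our swap regret, since payoffs are at most 1. It remains to change to the following strategy once $L(t)>Mt^\beta$, as in Algorithm 1.

For the second claim, let $d(x,j)=u(0,j)-u(x,j)$ be our regret with respect to row 0. It equals 0 for $j=0$ and $Y_j$ otherwise, so it is never negative. We show that for every $x$ and $\lambda\ge1$ some column $j$ satisfies

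$$d(x,j)\ge\lambda g(x,j)\qquad\text{and}\qquad d(x,j)\ge\frac{\lambda^{1-k}}{k+1}\,u(x,j).\tag{10}$$

Let $m$ be a best response to $x$. If $m=0$, take $j=0$. Otherwise $v(x,m)\ge v(x,0)$ gives $Y_1\ge(1-Y_1)/k$, so $Y_1\ge1/(k+1)$. Moreover $g(x,j)\le Y_{j+1}$ for $1\le j<m$.

Take the least $j\in\{1,\dots,m\}$ such that $j=m$ or $Y_{j+1}\le Y_j/\lambda$. Either alternative gives the first inequality of (10). Minimality gives $Y_j\ge\lambda^{1-j}Y_1$, and hence the second.

Choose $C$ with $\rho(t)\le Ct^\alpha$ for all $t\geq1$, and put $K=\max(1,8C/M)$. In round $t$ the opponent plays a column satisfying (10) with $\lambda=Kt^{\alpha-\beta}$. Since $d\ge0$, its loss over the rounds $2^n\le t<2^{n+1}$ is at most

$$\frac{C\,2^{(n+1)\alpha}}{K\,2^{n(\alpha-\beta)}}\le\frac{2C}{K}\,2^{n\beta}.$$

Summing over $2^n\le t$ and using $\beta\ge1/2$ gives $L(t)\le8Ct^\beta/K\le Mt^\beta$. So the opponent is a follower. By the second inequality of (10), our total payoff is at most $(k+1)K^{k-1}t^{1-\alpha}\rho(t)=o(t)$.

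For $0<w\le1$, error $O(t^\alpha)$ is therefore attainable and error $o(t^\alpha)$ is not. By Proposition 4 the depth is $k$. □

For $0<w<1$, the slow rate arises from combining the two roles. The mixture with weight $w$ on row 1 and $1-w$ on row $k$ earns $w$ against its unique best response, column $k$. Teaching alone thus has error $O(t^\beta)$, and following alone has error $O(\sqrt t)$.

For the Stackelberg value $w=1$ we have $r_\pi\le r_*$ for all $\pi$, so $\Phi$ does not depend on $F$. Every intermediate exponent therefore also occurs in the classical problem of earning the Stackelberg value against no-regret learners.

## 5. GENERAL DISCUSSION

Our criterion is simultaneous, while Algorithm 1 is sequential. At finite depth, no way of alternating between the two roles improves on its order of error. This supports the order of play proposed in [15]. The content of the teaching phase does change: in the ladder game every pure action has a best response that pays us 0, so their pure version of Bully guarantees nothing there.

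Our demand on following differs from theirs, because the regret bound must also hold while teaching succeeds. This is why their Stackelberg game has depth 1. We impose no condition on self-play.

Our notion of a follower refers to our current mixed action. For opponents who merely have low external regret, the lower bounds remain valid. We have proved matching upper bounds for such opponents only in Propositions 5 and 7. When the teacher moves between cells, they can accumulate negative regret and spend it later, which Definition 1 excludes.

Finally, at infinite depth we prove only the upper bound $O(t^\beta)$, and some targets may admit a smaller error.

## 6. FUTURE RESEARCH

The main open problem is to classify simultaneous teaching and following in arbitrary games against opponents with low external or interval regret.

A second question is whether swap regret itself can have fractional depth in a game that is not regular. The example of depth $5/2$ uses a different family of demands.

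Lastly, the ladder games contain many payoff ties. It would be useful to know which depths survive small perturbations of the payoffs, how large a finite depth can be for a given number of actions, and whether the depth can be computed in polynomial time.
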